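# Anonymous Event-Triggered Consensus from Relative Information Takes Θ(log N) Events per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many events are needed for fully distributed consensus with discrete communication and control updating. The $N$ linear agents have no identifiers, run the same deterministic protocol, and use only relative information. Models, measurements and clocks are exact, and broadcasts can be relayed without delay. If the agents are not asymptotically stable, every such protocol needs $\Omega(\log N)$ broadcasts and control updates per agent in the worst case, even on an undirected cycle with continuous relative measurements. Conversely, for stabilizable agents of order $n$, one protocol reaches consensus on every directed graph with a spanning tree. It uses no global information, and each agent makes at most $68n\log_2N$ broadcasts and $n+1$ control updates over the infinite horizon. Either the dwell time or the time by which all events end can be prescribed. On undirected graphs with a fixed dwell time, the optimal worst-case settling time of controllable agents is $\Theta(\log N)$, and the optimal worst-case overshoot of exponentially unstable agents is $N^{\Theta(1)}$.

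## 1 Introduction

Cheng, Lv, Li and Duan [6] formulated the problem of fully distributed consensus with discrete communication and control (FDCDCC). Agents may communicate and change their inputs only at discrete instants, and may use no global information about the network. The adaptive protocols of [6] meet these demands and exclude Zeno behavior. Their events, however, can continue forever.

Section 6 of [6] compares two information patterns. In one, agents broadcast their absolute states. In the other, they measure relative states continuously, or reconstruct them from their neighbors' inputs. The second pattern produces fewer events in the simulations, which the authors attribute to its continuous relative information. This comparison raises the question studied here: how few events can the three demands be met with, and how much does continuous relative information help?

### 1.1 Literature Review

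Adaptive event-triggered protocols without global information were developed in [4,5,6,13]. Positive minimum inter-event times were obtained in [15], and in [12] together with discrete control updating. These results are asymptotic and give no finite bound on the total number of events.

Finitely many transmissions suffice for finite-time linear iterations [18], which use up to $N$ rounds and graph-dependent coefficients, and for quantized averaging [16]. MinMax consensus stabilizes in $O(N)$ rounds on a fixed graph with a spanning tree [3]. Recent algorithms for anonymous directed networks with leaders also use a linear number of rounds in which every agent broadcasts [7].

The closest work concerns rings. Peterson [14] and Dolev, Klawe and Rodeh [8] elect a leader on a directed ring with $O(N\log N)$ messages, using distinct identifiers. Frederickson and Lynch [9] proved matching lower bounds for synchronous comparison algorithms, and showed that waiting times can replace messages. Attiya, Snir and Warmuth [2] obtained $\Theta(N\log N)$ bounds for several tasks on anonymous rings. Election on general undirected and strongly connected graphs with identifiers is treated in [11] and [10], respectively. We know of no earlier logarithmic bound per agent for agreement from relative information on arbitrary anonymous directed graphs.

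### 1.2 Main Contribution

All results concern the deterministic, anonymous, noise-free and delay-free model of Section 2.

1. **Lower bound.** On certain cycles, two agents receive identical inputs until the network has spent $\Omega(\log N)$ events per agent. Their initial distance exceeds a third of the initial disagreement. The argument adapts the symmetry method of [2,9] to continuous time and approximate agreement.

2. **Matching upper bound.** The main result is a protocol with $O(n\log N)$ broadcasts and $n+1$ control updates per agent on every graph with a spanning tree. It measures relative states only once. Continuous relative information therefore does not improve the order of the worst-case count.

3. **Dwell time.** On undirected graphs, a fixed dwell time forces a logarithmic settling time and, for exponentially unstable agents, a polynomial overshoot. A simple protocol attains the first order for controllable agents, and the second up to a constant factor in the exponent.

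The main new tool is an emulation lemma. It lets an arbitrary strongly connected network act as a network in which every node has one neighbor. The nodes are groups of agents that already agree, although no agent knows whether it belongs to such a group.

### 1.3 Organization of the Paper

Section 2 defines the model. Sections 3 and 4 treat undirected and directed graphs, and Section 5 treats output feedback. Examples and limitations appear in Section 6, followed by the conclusion. The appendices contain the technical lemmas.

### 1.4 Notation

Logarithms have base 2, and $\max\emptyset=-\infty$. For a set $H$ of edges, $j$ is an *$H$-ancestor* of $i$ if $j=i$ or a directed path in $H$ leads from $j$ to $i$. A *root* is an agent from which every agent is reachable. Unless stated otherwise, constants in asymptotic notation may depend on the agent model and the dwell time.

## 2 Problem Formulation

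The network consists of $N\ge2$ agents

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbf R^n, \tag{1}$$

where $(A,B)$ is stabilizable. They communicate over a fixed graph $\mathcal G=(\mathcal V,\mathcal E)$. If $(j,i)\in\mathcal E$, then $j$ is a *neighbor* of $i$, and $i$ hears every broadcast of $j$ instantly and exactly. Each agent distinguishes its neighbors by an arbitrary local order. All agents start at $t=0$ and have exact clocks.

Consensus means that $D(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$ tends to zero.

An *event* of agent $i$ is a broadcast of an arbitrary message, an update of $u_i$, or both. The input is zero before its first update and constant between updates. To allow immediate reactions, events carry *stamps* $(t,k)\in[0,\infty)\times\{0,1,\dots\}$, ordered lexicographically.

**Definition 1.** The *view* of agent $i$ at a stamp consists of:

- the stamp itself;
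- the list of differences $x_j(0)-x_i(0)$ over its neighbors $j$;
- the stamps, messages and input values of all earlier events of $i$ and of each neighbor.

A *relative protocol* is a map, the same for all agents, that assigns to each view an event or no action. An *execution* is a family of events that obeys this map at every stamp and is finite in each bounded time interval. The protocol has *dwell time* $h$ if any two events of the same agent are at least $h$ apart.

**Remark 1.** By (1), the view at time $t$ determines $x_j(s)-x_i(s)$ for every neighbor $j$ and all $s\le t$. Definition 1 thus includes the relative-measurement protocol of [5] and [6, Section 6], with parameters common to all agents. For $A=0$ it also includes the state-broadcast protocols of [6] with common parameters, since these use only differences of held and current states. Some restriction on absolute information is needed, because otherwise each agent could steer itself to the origin without communicating.

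We seek the smallest worst-case number of events per agent over $[0,\infty)$, on graphs with at most $N$ agents.

## 3 Event Bounds for Undirected Graphs

### 3.1 The Lower Bound

Define words over $\{1,-1\}$ by concatenation:

$$W_0=(1),\qquad W_{k+1}=W_k\,W_k\,W_k\,(-W_k).$$

Fix $m\ge2$ and put $N=2\cdot4^m$. Write $W_m(-W_m)=(w_1,\dots,w_N)$ and $z_j=w_1+\dots+w_j$. Since $z_N=0$, indices can be read modulo $N$. Place the agents on an undirected cycle, where $j$ lists its neighbors in the order $j-1,j+1$. Set

$$\kappa_N=\tfrac3{64}(m-1)=\tfrac3{128}\log(N/8).$$

**Theorem 1.** *On this cycle there are agents $a,b$ with $z_b-z_a>\frac13(\max_jz_j-\min_jz_j)$ and the following property. Consider any $c\in\mathbf R^n$ and any execution of a relative protocol from $x_j(0)=z_jc$. If fewer than $N\kappa_N$ events occur in $[0,t]$, then*

$$x_b(t)-x_a(t)=e^{At}\bigl(x_b(0)-x_a(0)\bigr). \tag{2}$$

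*In particular, if $A$ is not Hurwitz, there is an initial state from which consensus requires at least $\kappa_N$ events per agent on average.*

**Proof.** Call $(w_{j-q+1},\dots,w_{j+q})$ the *$q$-window* of agent $j$. Let $\sigma_1<\sigma_2<\cdots$ be the stamps at which some event occurs.

We claim that agents with equal $q$-windows act identically at $\sigma_1,\dots,\sigma_q$. The view of $j$ at $\sigma_1$ contains only that stamp and the differences $-w_jc$ and $w_{j+1}c$. This proves the claim for $q=1$. If two agents have equal $(q+1)$-windows, then they have equal $q$-windows, and so do their corresponding neighbors. By induction their views at $\sigma_{q+1}$ coincide, which proves the claim.

Let $1\le k\le m-1$ and $4^{k-1}<2q\le4^k$. Some agent acts at $\sigma_q$, and by Lemma 1 in Appendix A at least $N/(8\cdot4^k)$ agents share its $q$-window. All of them act at $\sigma_q$. For each $k$ there are at least $\frac38 4^k$ such integers $q$. Hence the first $Q=4^{m-1}/2$ stamps, if they exist, carry at least

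$$\sum_{k=1}^{m-1}\frac38\,4^k\cdot\frac N{8\cdot4^k}=N\kappa_N$$

events.

If $[0,t]$ contains fewer events than this, it contains fewer than $Q$ of the stamps. Lemma 1 provides agents $a,b$ with equal $Q$-windows and the stated separation. Then $u_a=u_b$ on $[0,t]$, which gives (2). For the last assertion, choose $c$ with $e^{At}c\not\to0$. ∎

**Remark 2.** The initial state does not depend on the protocol. The bound holds even for a protocol designed for this particular cycle.

### 3.2 A Matching Protocol

We first reduce consensus to a scalar task. Each agent has a real *value* $z_i$, initially one coordinate of $x_i(0)$. It does not know $z_i$ itself. It knows the differences $z_j-z_i$ to its neighbors and the total change it has made to $z_i$.

Fix disjoint bounded open time intervals $I_1<I_2<\cdots$, called *slots*. An *agreement procedure* lets each agent broadcast at most once per slot, and stops all agents after the same slot with equal values.

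**The controller.** Keep the inputs at zero and run an agreement procedure for each of the $n$ coordinates in turn. By a common time $T_0$, each agent knows $v_i=x^*-x_i(0)$, where $x^*$ is the same for all agents.

Let $\mathcal X_c$ and $\mathcal X_s$ be the controllable and stable subspaces. Stabilizability gives $\mathbf R^n=\mathcal X_c+\mathcal X_s$. Choose a matrix $\Pi$ with range in $\mathcal X_c$ such that $I-\Pi$ has range in $\mathcal X_s$. Take $\Pi=I$ if $(A,B)$ is controllable.

Choose $\eta>0$ so that no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\sqrt{-1}/\eta$. Only a discrete set of periods is excluded. Sampling with such a period preserves controllability and observability [17]. Applying this fact on $\mathcal X_c$ gives matrices $G_0,\dots,G_{n-1}$ such that the inputs $G_0w,\dots,G_{n-1}w$, each held for time $\eta$, steer $0$ to $e^{An\eta}w$ for every $w\in\mathcal X_c$. Set

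$$u_i(t)=G_qe^{AT_0}\Pi v_i,\qquad t\in[T_0+q\eta,\,T_0+(q+1)\eta),\quad 0\le q<n, \tag{3}$$

and $u_i=0$ otherwise. This takes at most $n+1$ updates and gives

$$x_i(t)=e^{At}\bigl(x^*-(I-\Pi)v_i\bigr),\qquad t\ge T_0+n\eta. \tag{4}$$

Thus $D(t)\to0$ exponentially, and $D$ vanishes in finite time if $(A,B)$ is controllable.

Either of two schedules can be used.

- **Dwell time $h$.** Take $I_k=((2k-2)h,(2k-1)h)$ and $\eta\in[h,2h]$. Put $T_0=2Kh$, where $I_K$ is the last slot used.
- **Deadline $T$.** Place all slots in $(0,T/2)$, and take $T_0=T/2$ and $\eta<T/(2n)$. Only finitely many slots are used, and all events precede $T$.

**One-slot operations.** Fix decreasing bijections $\tau_k:\mathbf R\to I_k$. Below, $H$ is a set of edges, and each agent knows which of its incoming edges lie in $H$.

- **Auction on $H$.** Agent $i$ has a bid $b_i\in\mathbf R\cup\{-\infty\}$. It broadcasts once, at $\tau_k(b_i)$ or immediately on hearing a broadcast over an edge of $H$, whichever comes first. A bid of $-\infty$ sets no timer. The agent therefore broadcasts at $\tau_k(M_i)$, where $M_i$ is the largest bid of its $H$-ancestors, and is silent if $M_i=-\infty$. Agent $i$ and all agents that hear it learn the *result* $M_i$. This use of waiting times follows [9].

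- **Alarm on $H$.** This is an auction in which the agents raising the alarm bid $0$ and the others bid $-\infty$. An agent is *reached* if its result is $0$.

- **Flood.** Some agents, the *starters*, choose new values and broadcast their increments at $\tau_k(0)$. On first hearing a broadcast, any other agent adopts the sender's new value and immediately broadcasts its own increment. Ties are broken by the local order. All differences between neighbors remain known.

An edge is *level* if its ends have equal values. A *cell* is a strongly connected component of the graph of level edges that no level edge enters. Every agent is reachable from a cell along level edges. On a strongly connected graph, there is exactly one cell if and only if all values are equal. On an undirected graph, the cells are the connected components of the level edges.

**The procedure.** Repeat the following phase of four slots.

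- **U1.** Agents having a neighbor of larger value raise an alarm on the level edges. Cells that stay silent are *peaks*.
- **U2.** Hold an auction on the level edges. Agent $i$ bids the largest $z_j-z_i$ over its neighbors $j$ that lie in peaks and have $z_j\ne z_i$. A cell with a finite result is a *mover*, with target $z_i+M_i$.
- **U3.** Each peak agent whose value is a neighbor's target raises an alarm on the level edges.
- **U4.** Movers start a flood with their targets. Peaks reached in U3 are also starters and keep their values. An agent that takes no part in this flood stops.

**Theorem 2.** *On every connected undirected graph, U1–U4 and controller (3) achieve exponential consensus. Consensus is exact in finite time if $(A,B)$ is controllable. Each agent makes at most $3n\log N$ broadcasts and $n+1$ control updates. Either a deadline or a dwell time $h$ can be prescribed. In the latter case, all events end by time $2nh(4\log N+5)$.*

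**Proof.** If all values are equal, the phase is silent and all agents stop.

Otherwise a cell of maximal value is a peak, and any adjacent cell is a mover. The flood then reaches all agents. No peak is a mover, because two peaks cannot be adjacent. Every mover takes the value of an adjacent peak reached in U3, and every such peak has an adjacent mover that takes its value.

After the flood, each starter therefore lies in a cell containing at least two whole old cells. Every agent is joined to a starter by level edges, so the number of cells is at least halved, as in the fragment merging of [11].

There are thus at most $\log N$ nonsilent phases. In each, a peak agent can broadcast only in U3 and U4, and any other agent only in U1, U2 and U4. The $n$ coordinates use $K\le4n(\log N+1)$ slots. The remaining claims follow from (3) and (4). ∎

**Corollary 1.** *Consider relative protocols with dwell time $h>0$ on connected undirected graphs with at most $N$ agents.*

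*(i) If $(A,B)$ is controllable, the optimal worst-case time to exact consensus is $\Theta(\log N)$.*

*(ii) If the largest real part $\alpha$ of an eigenvalue of $A$ is positive, the optimal worst-case overshoot $\sup_tD(t)/D(0)$ lies between $c_1N^{\alpha h/30}$ and $c_2N^{12n\alpha h}$. The constants $c_1,c_2>0$ depend only on $A,B,h$.*

**Proof.** For the lower bounds it suffices to treat $N=2\cdot4^m$. At most $N(1+t/h)$ events occur in $[0,t]$, so (2) holds for $0\le t<h(\kappa_N-1)$. Together with Theorem 2, this proves (i).

For (ii), choose $c\ne0$ in a real invariant line or plane belonging to an eigenvalue of real part $\alpha$. Then $\|e^{At}c\|\ge c_0e^{\alpha t}\|c\|$ for some $c_0\in(0,1]$. The overshoot is at least $\frac13c_0e^{\alpha h(\kappa_N-1)}$, and $3/(128\ln2)>1/30$.

In the protocol of Theorem 2, every new value is an old value, so $\|v_i\|\le\sqrt n\,D(0)$. By (3) and (4), the overshoot is at most a constant times $\max_{t\le T_0}\|e^{At}\|$. Finally, $T_0\le8nh(\log N+1)$ and $8/\ln2<12$. ∎

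## 4 Event Bounds for Directed Graphs

Two features of Section 3.2 are lost on directed graphs. A mover cannot inform the cell it has chosen, and an agent cannot tell whether it lies in a cell or merely downstream of one. We let each cell follow a single other cell, and merge cells along the resulting cycles.

### 4.1 The Case of Strongly Connected Graphs

This subsection uses a common parameter $L=2^\lambda\ge N$, where $\lambda$ is a positive integer. Section 4.2 removes it.

The procedure runs in *phases*. At the start of a phase, $Z$ is the set of level edges, $F=\mathcal E\setminus Z$, and every agent is *trusted* and is a *candidate*. Values change only at the end of a phase.

**Steps.** A step has a common parameter $\theta\in\{0,1\}$. Each agent supplies $e_i$ and obtains $r_i$, both in $\mathbf R\cup\{-\infty\}$. We say that it *sends* if $e_i$ is finite and *receives* if $r_i$ is finite. A step takes four slots.

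- **S1.** Agents with finite $e_i$ broadcast it. The *offer* on $(j,i)\in F$ is $e_j+\theta(z_j-z_i)$.
- **S2.** The trusted agents hold an auction on $Z$. Each bids the largest offer on its incoming $F$-edges. Denote the results by $M_i$.
- **S3.** The trusted agents run an alarm on $Z$. It is raised by each trusted $i$ having an edge $(j,i)\in Z$ with $M_j\ne M_i$. Agents that are reached cease to be trusted.
- **S4.** All agents hold an auction on $Z$. Trusted agents bid $M_i$, and the others bid $-\infty$. The result is $r_i$. Agent $i$ then deletes from $Z$ each edge $(j,i)$ with $r_j\ne r_i$. It deletes from $F$ each incoming edge whose offer differs from $r_i$.

**Waves.** A wave consists of $L$ steps with the same $\theta$. Designated agents, the *origins*, send a number in the first step. Any other agent sends the first number it receives in the following step, if the wave has one. Nothing else is sent.

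**Rounds.** A phase repeats the following round of $8L+1$ slots.

- **R1.** Run a wave with $\theta=1$. The origins are the candidates, and they send $0$. Let $\delta_i$ be the first number that $i$ receives, if any.
- **R2.** Run a wave with $\theta=0$. The origins are the candidates that received $\delta_i\ne0$, and they send $\delta_i$. A candidate remains a candidate only if $\delta_i>0$ and it receives a negative number in this wave.
- **R3.** An agent is *settled* if it received in R1 but not in R2. Settled agents start a flood over $\mathcal E$ with new values $z_i+\delta_i$. Every agent that takes part begins a new phase with the next round.

**Theorem 3.** *If $\mathcal G$ is strongly connected and has at most $2^\lambda$ agents, all values are equal after $2\lambda$ rounds. Each agent makes at most $15\lambda$ broadcasts in these rounds.*

**Proof.** Suppose a phase starts with $s\ge2$ cells. By Lemma 3 in Appendix B, it ends for all agents after some number $\rho\ge2$ of rounds. It leaves at most $s/2^{\rho-1}$ cells and costs each agent at most $6\rho+3$ broadcasts.

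Let $\rho_1,\dots,\rho_p$ be the lengths of all such phases. Then $\sum_k(\rho_k-1)\le\lambda$. Since each term is at least one, $p\le\lambda$ and $\sum_k\rho_k\le2\lambda$.

Once the values are equal, $F$ is empty. Each agent sends once, receives nothing, and then remains silent with its value unchanged. The total cost is at most $6\cdot2\lambda+3p\le15\lambda$. ∎

**Remark 3.** R1 and R2 are a form of the ring elimination of [8,14]. A single phase may take a logarithmic number of rounds, and there may be a logarithmic number of phases. The total is nevertheless logarithmic because a phase stops as soon as any cycle agrees. A long phase certifies that all cycles were long, and hence few.

### 4.2 The Case of Graphs with a Spanning Tree

Run *epochs* with $\lambda=1,2,4,8,\dots$. Each epoch has three parts.

- **E1.** Restore the initial values, which needs no communication. Run $2\lambda$ rounds with $L=2^\lambda$, starting with a new phase. An agent that has made $15\lambda$ broadcasts stays silent and keeps its value for the rest of these rounds. It continues to record its neighbors' increments.
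- **E2.** Agents with an incoming edge that is not level raise an alarm on $\mathcal E$.
- **E3.** Agents not reached by the alarm start a flood with unchanged values. All agents that take part stop.

The slot layout of an epoch depends only on $\lambda$. The instructions remain well defined if $L$ is too small or if different agents begin phases in different rounds.

**Theorem 4.** *On every directed graph with a spanning tree, E1–E3 and controller (3) form a relative protocol that achieves exponential consensus without global information. Consensus is exact in finite time if $(A,B)$ is controllable. Each agent makes at most $68n\log N$ broadcasts and $n+1$ control updates. Either a deadline or a dwell time $h$ can be prescribed. In the latter case, all events end by time $O(nhN^2\log N)$. If some agent has no neighbors, its input is identically zero.*

**Proof.** Within an epoch, a value changes only together with a broadcast of its increment. Hence agents always know the current differences to their neighbors.

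Suppose some agent is not reached in E2. Then all its ancestors are unreached and share its value. These ancestors include all roots. Every starter in E3 therefore has the roots' common value, and the flood reaches everyone. All agents stop together with equal values. If instead every agent is reached, E3 is silent and all agents enter the next epoch.

The roots induce a strongly connected graph that no edge enters, so they behave as if the other agents were absent. Let $\lambda^*$ be the first epoch parameter with $\lambda^*\ge\log N$. Theorem 3 and its proof apply to the roots in that epoch, also when there is only one root. The broadcast limit does not affect them, and they agree by the end of E1. They are not reached in E2, so the procedure stops in that epoch at the latest.

Since $\lambda^*<2\log N$, the number of broadcasts per agent and coordinate is at most

$$\sum_{\lambda=1,2,4,\dots,\lambda^*}(15\lambda+2)\le17(2\lambda^*-1)<68\log N.$$

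An epoch has $2\lambda(8\cdot2^\lambda+1)+2$ slots, and $2^{\lambda^*}<N^2$. This gives the time bound. Consensus and the number of updates follow from (3) and (4). An agent without neighbors never changes its value, so its $v_i$ and $u_i$ vanish. ∎

For $A$ not Hurwitz, Theorems 1 and 4 show that the optimal worst-case number of events per agent is $\Theta(\log N)$. The order is the same for undirected cycles and for the class of all graphs with a spanning tree.

## 5 Output-Feedback Based Event Bounds

Suppose now that agents can measure only the relative outputs $y_j-y_i$. These can be computed from the view, so Theorem 1 still applies.

**Theorem 5.** *Let $(A,C)$ be detectable. Exponential consensus is achievable with the broadcast and update counts of Theorems 2 and 4, on the respective graph classes, using $n$ samples of each relative output. Either a deadline or a dwell time can be prescribed. Consensus is exact in finite time if $(A,B,C)$ is controllable and observable.*

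**Proof.** Sample at $0,\eta,\dots,(n-1)\eta$, while all inputs are zero, and let the slots begin at time $n\eta$. In the dwell-time schedule, shift the slots and $T_0$ by $n\eta$. In the deadline schedule, place the slots in $(n\eta,T/2)$.

Let $P$ be the orthogonal projection whose kernel is the unobservable subspace. By the choice of $\eta$, the samples determine $P(x_j(0)-x_i(0))$. Run the agreement procedure on the coordinates of $Px_i(0)$, and use (3) with $v_i=x^*-Px_i(0)$. For $t\ge T_0+n\eta$,

$$x_i(t)=e^{At}\bigl(x^*+(I-P)x_i(0)-(I-\Pi)v_i\bigr).$$

By detectability and the choice of $\Pi$, the last two terms in parentheses lie in $\mathcal X_s$. They vanish when $P=\Pi=I$. ∎

## 6 Examples and Discussions

**Example 1.** Take the directed cycle $1\to2\to3\to4\to1$, with values $(0,3,1,2)$ and $L=4$. Every agent is a cell. The first phase runs as follows.

| Round | Candidates | Their numbers $\delta_i$ | Outcome |
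|---|---|---|---|
| 1 | $1,2,3,4$ | $2,-3,2,-1$ | $1$ and $3$ remain |
| 2 | $1,3$ | $1,-1$ | $1$ remains |
| 3 | $1$ | $0$ | all settle on the value $0$ |

**Example 2.** Synchronous max-consensus can also be run on relative values, with a broadcast only when a value changes. Consider the directed cycle in which $i$ hears $i+1$, with $z_i=i$. Agent 1 changes its value $N-1$ times, whereas Theorem 4 needs $O(\log N)$ broadcasts.

**Comparison with [6].** The state-feedback triggers of [6] force $K(\hat x_i-x_i)$ to decay exponentially, where $\hat x_i$ is the last broadcast state and $K$ is the feedback gain. An agent with finitely many events must therefore have a convergent $Kx_i(t)$. If this signal oscillates persistently or grows, its events never end. The counts above are finite and independent of the initial states.

**The two information patterns.** In Table 1 of [6], state broadcasting uses 203–223 events per agent and relative measurement uses 49–128. For optimal protocols on large networks, the worst-case order is reversed.

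Indeed, with absolute states the MinMax rule of [3] takes two auctions on $\mathcal E$ per coordinate. The first gives each agent the largest initial value among its ancestors. The second, with negated bids, gives the smallest of these results among its ancestors. This is the largest initial value of a root, for every agent. Hence $2n$ broadcasts suffice. The logarithm in Theorem 1 is the cost of having neither a common origin nor identifiers to break symmetry, an obstacle first studied for anonymous networks in [1].

**Limitations.** The protocols rely on an exact model, exact real-valued timing and instantaneous relays. They establish what is possible under these idealizations, and we claim no robustness to noise or delay. The lower bound is a worst-case statement for deterministic protocols. The constants have not been optimized and are informative only for large $N$.

## 7 Conclusion

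For anonymous deterministic agents that are stabilizable but not asymptotically stable, consensus from exact relative information takes $\Theta(\log N)$ events per agent in the delay-free model. This order is attained on every graph with a spanning tree, with one relative-state measurement and at most $n+1$ control updates.

Two questions remain open. With a fixed dwell time, our bounds on the settling time for directed graphs are $\Omega(\log N)$ and $O(N^2\log N)$. We also do not know whether $O(\log N)$ broadcasts suffice for arbitrary real initial states when events are confined to a periodic grid.

## Appendix A. The lemma in Section 3

**Lemma 1.** *The cycle of Section 3.1 has the following properties.*

*(i) If $1\le k\le m-1$ and $2q\le4^k$, every $q$-window that occurs belongs to at least $N/(8\cdot4^k)$ agents.*

*(ii) For $Q=4^{m-1}/2$, the agents $a=Q$ and $b=5Q$ have equal $Q$-windows, and $z_b-z_a=2^m$. Moreover, $\max_jz_j-\min_jz_j<3\cdot2^m$.*

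**Proof.** The word $W_k$ has length $4^k$ and sum $2^k$.

(i) The cyclic word consists of blocks $\pm W_k$, and a window of length at most $4^k$ lies within two consecutive blocks. The pairs $(W_k,W_k)$ and $(W_k,-W_k)$ occur in $W_{k+1}$. The other two pairs occur in $-W_{k+1}$.

The cyclic word also consists of $N/4^{k+1}$ blocks $\pm W_{k+1}$. Exactly half have each sign, since its second half is the negative of its first. Each pair thus occurs at least $N/(2\cdot4^{k+1})$ times.

(ii) The two windows are the first and third blocks of $W_m$, and both equal $W_{m-1}$. Their centers are two such blocks apart, so $z_b-z_a=2\cdot2^{m-1}$.

All prefix sums of $W_k$ lie in $[0,2^{k+1}-1]$. This is clear for $k=0$. If it holds for $k$, the prefix sums of $W_{k+1}$ lie in $[0,2^{k+2}-1]$ within the first three blocks, and in $[2^k+1,3\cdot2^k]$ within the fourth. This completes the induction. It follows that every $z_j$ lies in $[1-2^m,2^{m+1}-1]$. ∎

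## Appendix B. The lemmas in Section 4

Throughout, $\mathcal G$ is strongly connected and all agents begin a phase together with $s\ge2$ cells. Cells and values refer to the start of that phase.

The *record* of an agent is the sequence of its results $r_i$ in the phase so far. Its candidacy, its being settled, and the numbers it sends are determined by its record, through rules common to all agents. When all members of a cell $S$ share a quantity, we write $z(S)$, $e(S)$, $r(S)$, and so on.

**Lemma 2 (emulation).** *After any finite number of steps of the phase, the following hold.*

*(i) The members of a cell have the same record. Every agent is reachable from a cell by a path along which value and record are constant.*

*(ii) There is a map $f$ on the cells such that $z(f(S))\ne z(S)$ and, in every step so far,*

$$r(S)=e(f(S))+\theta\bigl(z(f(S))-z(S)\bigr). \tag{5}$$

*Moreover, there is a path from $f(S)$ to $S$ on which all agents but the last have the value and record of $f(S)$.*

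*(iii) The number of broadcasts of an agent is at most the number of steps in which it sends, plus twice the number in which it receives, plus two.*

**Proof.** We show that four invariants hold between steps.

- **(a)** Each cell is strongly connected in $Z$, and every agent is reachable from a cell in $Z$.
- **(b)** Members of cells are trusted, and $Z$-ancestors of trusted agents are trusted.
- **(c)** Some edge of $F$ enters each cell.
- **(d)** The ends of each edge of $Z$ have the same value and record.

Initially (a), (b) and (d) are immediate. For (c), a cell is a proper subset of $\mathcal V$. Some edge enters it, and that edge is not level.

Consider a step. Let $M_S$ be the largest offer on the $F$-edges entering a cell $S$, possibly $-\infty$. By (b), each trusted agent obtains in S2 the largest bid among all its $Z$-ancestors. The $Z$-ancestors of a member of $S$ are exactly the members of $S$. They all obtain $M_S$, and none is reached in S3. Since the alarm spreads along $Z$, invariant (b) persists.

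If $i$ is still trusted after S3, none of its $Z$-ancestors raised the alarm. Thus $M$ is constant on these ancestors, which include a cell. Every bid of a trusted agent in S4 consequently equals $M_S$ for some cell $S$ among its $Z$-ancestors. For every agent $i$, trusted or not, this yields

$$r_i=\max\{M_S:\ i\text{ is reachable from the cell }S\text{ in }Z\}. \tag{6}$$

In particular, $r_i=M_S$ for $i\in S$, and $r_i=M_i$ if $i$ is still trusted.

No edge inside a cell is deleted, and an entering edge with offer $M_S$ survives. Now let $S$ attain the maximum in (6). Along a $Z$-path from $S$ to $i$, the results are nondecreasing and agree at the two ends. They are therefore constant, and the path survives. This preserves (a) and (c). The deletion rule preserves (d).

Statement (i) follows from (a) and (d).

For (ii), choose an edge $(j,i)$ entering $S$ that is still in $F$ after the last step. Let $f(S)$ be a cell from which $j$ is still reachable in $Z$. By (d), agent $j$ has the value and record of $f(S)$, so $e_j=e(f(S))$ in every step. The edge is not level. It was never deleted, so its offer equaled $r(S)$ in every step. This is (5).

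For (iii), an agent broadcasts in S1 only if it sends, and in S4 only if it receives. It broadcasts in S3 only when it loses trust, which happens at most once. If it broadcasts in S2, then $M_i$ is finite, so in that step it either loses trust or receives $r_i=M_i$. ∎

**Lemma 3.** *Suppose $N\le L$. The phase ends for all agents after some number $\rho\ge2$ of rounds and leaves at most $s/2^{\rho-1}$ cells. Each agent makes at most $6\rho+3$ broadcasts in it.*

**Proof.** Consider any $\rho\ge1$ such that no agent is settled before round $\rho$. Apply Lemma 2 to the steps of the first $\rho$ rounds, and fix the resulting map $f$.

*Waves.* By (5), $S$ receives exactly when $f(S)$ sends. By induction on $q$, it receives in step $q$ of a wave exactly when $f^q(S)$ is the first origin in the sequence

$$f(S),\ f^2(S),\ f^3(S),\ \dots \tag{7}$$

Every cell in (7) appears among its first $s\le L$ terms. Hence $S$ receives once if (7) contains an origin, and not at all otherwise.

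In R1 the differences in (5) telescope, giving

$$\delta(S)=z(S')-z(S), \tag{8}$$

where $S'$ is the first candidate in (7). In R2, $S$ receives $\delta(S'')$, where $S''$ is the first origin in (7).

*Candidates.* In round 1 every cell is a candidate, and $\delta(S)=z(f(S))-z(S)\ne0$. Every cell is then an origin in R2 and receives in it. By Lemma 2(i), no agent is settled in round 1.

Take a cycle of $f$ that contains a candidate at the start of a round before round $\rho$. All its cells receive in R1. By (8), the numbers $\delta$ of its candidates sum to zero. They are not all zero, since otherwise the cycle would have no origin in R2 and its cells would be settled. Both signs therefore occur.

Some positive origin is then preceded, among the origins of the cycle, by a negative one, and it remains a candidate. Distinct survivors have distinct preceding origins, and these do not survive. So the cycle keeps at least one of its candidates and at most half of them.

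By induction, every cycle of $f$ contains a candidate in round $\rho$ and has at least $2^{\rho-1}$ cells. The cycles are disjoint, so there are at most $s/2^{\rho-1}$ of them. Since $f$ has a cycle, $\rho\le1+\log s$. Thus there is a first round in which some agent is settled. From now on $\rho\ge2$ denotes that round. Its flood reaches all agents and ends the phase.

*New cells.* Every sequence (7) enters a cycle, so every cell receives in R1 of round $\rho$. If $S$ is settled, then (7) contains no origin of R2. Hence $f(S)$ is settled too, and it either was not a candidate in R1 or has $\delta(f(S))=0$. In both cases (8) gives

$$z(S)+\delta(S)=z(f(S))+\delta(f(S)).$$

The path from $f(S)$ to $S$ in Lemma 2(ii) is therefore level after the flood. The edges inside settled cells remain level. So do the paths of Lemma 2(i) that lead to settled agents.

Choose one agent from a cell on each cycle of $f$. After the flood, every settled agent is reachable from a chosen agent along level edges. Every other agent is reachable from a settled one along the edges by which it adopted its value. No level edge enters a new cell, so each new cell contains a chosen agent. There are thus at most $s/2^{\rho-1}$ new cells.

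*Broadcasts.* Every agent has the record of a cell, so it sends at most once and receives at most once in each of the $2\rho$ waves. Lemma 2(iii) gives at most $6\rho+2$ broadcasts. The final flood adds one. ∎
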